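# Approximating Hyperbolic k-Centers with Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest additive error on the radius with which the hyperbolic $k$-center problem can be solved in polynomial time, $k$ being part of the input. In every dimension $d\ge3$ it is exactly $\ln 2$, unless P = NP: one geodesic $\alpha$-midpoint per center achieves $\ln2$, and every smaller error is NP-hard. In the hyperbolic plane, every error $\epsilon>0$ is achievable in polynomial time. The exponent is $O(\frac1\epsilon\log\frac1\epsilon)$, which is optimal up to the logarithm under the Exponential Time Hypothesis. For Fisher–Rao clustering, these results separate univariate normal distributions from multivariate spherical ones.

## 1 Introduction and prior work

Let $P$ be a set of $n$ points in a metric space. The $k$-center problem asks for $k$ balls, centered anywhere in the space, that cover $P$ with the smallest common radius $R^*$. A radius of $2R^*$ is easy to obtain [12, 13]. In the euclidean plane the factor $1.822$ is NP-hard [9], and the best euclidean factor is listed as open in [2]. By scaling, no constant *additive* error can be guaranteed there.

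Hyperbolic geometry has no scalings. Nielsen and Hadjeres [18] approximated hyperbolic enclosing balls by closed-form $\alpha$-midpoints and proposed to use them for $k$-center clustering of normal distributions, in time exponential in $k$. Their guarantees are relative, although the Fisher metric comes with an absolute unit of length. We ask: *what is the smallest $\epsilon$ such that radius $R^*+\epsilon$ can be reached in polynomial time?*

The best bound we know of is due to Chepoi and Estellon [4] (see also [7]), who obtain additive error $\delta$ in spaces with $\delta$-thin triangles. In hyperbolic geometry $\delta=\operatorname{arcosh}\frac32\approx0.962$. The coresets of Park [19] give approximation schemes when $k$ and $d$ are fixed. Kisfaludi-Bak [16] showed that many problems on hyperbolic ball graphs of constant radius behave like their euclidean versions in one dimension less. In the plane he obtains quasi-polynomial algorithms, which become polynomial at bounded density. Bläsius et al. [3] treat independent sets of disks of arbitrary radius. These works do not determine the additive threshold.

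We show that it is $\ln2\approx0.693$ for $d\geq3$ and $0$ for $d=2$. More precisely:

- In any dimension, a greedy algorithm finds a radius $R$ with $\operatorname{sh}R\le2\operatorname{sh}R^*$. This implies both $R\le2R^*$ and $R<R^*+\ln2$ (Proposition 1).
- For $d\ge3$, the factor $2$ in this inequality is optimal at *every* fixed radius $r\geq1/2$. In particular $\ln2$ is optimal (Proposition 3).
- For $d=2$, there is an additive approximation scheme without restriction on $k$, the radius or the density. Its exponent is nearly optimal (Propositions 2 and 4).

The greedy algorithm follows [4, 13], and only its step length and analysis are ours. The main contributions are the other two items. The reduction uses chains of points as in [9]. The euclidean construction loses a constant where three chains meet, and we remove this loss with a junction made of horocycles. The planar scheme draws on portals [1], distance labels [6], logarithmic treewidth [16], and additive approximations of the metric by binary tilings and quadtrees [17, 20]. Its key step is a network with *integer* weights whose rounding errors do not accumulate along long geodesics.

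Section 2 gives the distance formulas and a covering lemma. Section 3 contains the two algorithms and Section 4 the two lower bounds. Section 5 applies the results to normal distributions.

## 2 Distances and α-midpoints in the Poincaré models

We write $\rho$ for the hyperbolic distance (curvature $-1$) and $\|\cdot\|$ for the euclidean norm. We use both the Poincaré ball $\mathbb B^d$ and the upper half-space, which are related by a rational map. A point of the half-space is written $p=(x_p,h_p)$, with height $h_p>0$, and

$$s(p,q):=2\operatorname{sh}\frac{\rho(p,q)}2=\frac{\|p-q\|}{\sqrt{h_ph_q}}.\tag{1}$$

The input consists of $k$ and of $n\ge2$ points with rational coordinates. The diameter $\Delta$ of $P$ is at most linear in the bit length of the input.

**Definition 1.** *An additive $\epsilon$-approximation is a set of at most $k$ centers whose balls of radius $R^*+\epsilon$ cover $P$.*

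The $\alpha$-midpoint $p\#_\alpha q$ is the point of the geodesic segment $[p,q]$ at distance $\alpha\rho(p,q)$ from $p$. A closed form is given in [18].

**Lemma 1.** *Let $r\ge0$, $R=\operatorname{arsinh}(2\operatorname{sh}r)$ and $t=\ln\operatorname{ch}R$. For $p\in\mathbb B^d$, put $c_r(p)=0$ if $\rho(p,0)\le t$, and $c_r(p)=p\#_\alpha0$ with $\alpha=t/\rho(p,0)$ otherwise. If $\|q\|\le\|p\|$ and $\rho(p,q)\le2r$, then $\rho(c_r(p),q)\le R$.*

*Proof.* Let $\ell=\rho(p,0)$ and $c=c_r(p)$. If $\ell\le t$, then $\rho(0,q)\le t\le R$. Otherwise, the law of cosines applied to the two supplementary angles at $c$ gives

$$\operatorname{sh}\ell\,\operatorname{ch}\rho(c,q)=\operatorname{sh}(\ell-t)\operatorname{ch}\rho(p,q)+\operatorname{sh}t\,\operatorname{ch}\rho(0,q).$$

Using $\rho(p,q)\le2r$, $\rho(0,q)\le\ell$ and then $\coth\ell\ge1$, we get

$$\operatorname{ch}\rho(c,q)\le\operatorname{ch}2r\operatorname{ch}t-\coth\ell\,\operatorname{sh}t\,(\operatorname{ch}2r-1)\le\frac{2\operatorname{ch}2r-1+e^{2t}}{2e^t}.$$

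The last expression equals $\operatorname{ch}R$, because $2\operatorname{ch}2r-1=1+4\operatorname{sh}^2r=\operatorname{ch}^2R=e^{2t}$. ∎

## 3 Approximation algorithms: arbitrary dimension and the plane

### 3.1 An additive ln 2-approximation in arbitrary dimension

**Algorithm 1** Greedy cover with parameter $r$

```
1: Q := P;  S := ∅
2: while Q ≠ ∅ do
3:     let p ∈ Q have the largest norm in the Poincaré ball
4:     S := S ∪ {p};  if |S| > k then fail
5:     remove from Q all q with ρ(p,q) ≤ 2r
6: end while
7: return {c_r(p) : p ∈ S}
```

**Proposition 1.** *With $O(dn^2+kn\log n)$ operations, one finds at most $k$ balls covering $P$ whose radius satisfies $\operatorname{sh}R\le2\operatorname{sh}R^*$. In particular, $R\le2R^*$ and $R<R^*+\ln2$.*

*Proof.* Let $0=r_0<r_1<\cdots$ be the halves of the distances between points of $P$. Alg. 1 succeeds for the largest one. A dichotomic search therefore finds an index $j$ such that it succeeds for $r_j$, and either $j=0$ or it fails for $r_{j-1}$.

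A failure for $r_{j-1}$ exhibits $k+1$ points at mutual distances greater than $2r_{j-1}$, hence at least $2r_j$. Two of them share an optimal ball. So $r_j\le R^*$ in both cases, and Lemma 1 gives a cover with $\operatorname{sh}R=2\operatorname{sh}r_j$. The last claims follow from $\operatorname{sh}2r\ge2\operatorname{sh}r$ and

$$\operatorname{sh}(r+\ln2)=2\operatorname{sh}r+\tfrac34e^{-r}.\tag{2}$$

Computing the distances and selecting the successive medians costs $O(dn^2)$. Each of the $O(\log n)$ runs costs $O(kn)$, the centers being computed only once. ∎

The slack in (2) allows the centers to be rounded to polynomially many bits while keeping the error below $\ln2$.

### 3.2 An additive ε-approximation in the plane

We work in the half-plane and move one point of $P$ to $(0,1)$. Let $K$ be the hyperbolic convex hull of $P$. Its heights lie in $[e^{-\Delta},e^\Delta]$. Projection onto $K$ does not increase distances, so the optimal centers may be taken in $K$.

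The *tiles* of level $i$ are the squares $[j2^i,(j+1)2^i]\times[2^i,2^{i+1}]$, $j\in\mathbb Z$. All tiles are isometric. Each has a parent above it and two children below it, and has five *sides*, the bottom counting as two. Put $I=\lceil\Delta/\ln2\rceil+1$. A tile of level $i$ is *active* if $|i|\le I$ and its interval of abscissae is within $2^{i+1}$ of some $x_p$, $p\in P$.

**Lemma 2.** *Each level has at most $6n$ active tiles. The parent of an active tile of level less than $I$ is active. Every tile meeting $K$ is active.*

*Proof.* The first two claims follow from the definition. For the third, suppose that $|x-x_p|>h$ for all $p\in P$. Then $P$ lies outside the closed euclidean half-disk of center $(x,0)$ and radius $h$. This exterior is hyperbolically convex and does not contain $(x,h)$, so $(x,h)\notin K$. ∎

Fix an integer $M\ge5$ and the unit $\eta=(\ln2)/M$. Note that $1/M<2\eta$.

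**Definition 2.** *The* nodes *of an active tile $T$ of level $i$ are:*

- *its* portals, *which divide each side into $M$ equal euclidean parts, endpoints included, and are shared with the neighboring tiles;*
- *its* sites, *the centers of the squares of its $M\times M$ subdivision;*
- *the points of $P$ assigned to it, each point being assigned to one tile containing it.*

*Any two nodes $u,v$ of $T$ are joined by an* ordinary link *of weight $\lceil\rho(u,v)/\eta\rceil+2$. Each bottom portal $(x,2^i)$ is also joined by a* vertical link *of weight $M$ to the top portal $(x',2^{i+1})$, where $x'$ is $x$ rounded down to a multiple of $2^i/M$. A* route *is a path of links whose interior nodes are portals.*

Every point of a tile is within distance $2\eta$ of one of its sites. Consecutive portals on a side are within distance $2\eta$, so their ordinary link has weight at most $4$.

**Lemma 3.** *(a) If a route of weight $W$ joins $u$ to $v$, then $\rho(u,v)\le\eta(W+2)$.*

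*(b) There is an absolute constant $C$ with the following property. For every $c\in K$ there is a site that is joined to each $p\in P$ by a route of weight at most $\rho(c,p)/\eta+C\ln M$.*

*Proof.* (a) The grids used for rounding are nested. Hence following $j$ vertical links upwards amounts to moving vertically by $j\ln2=jM\eta$ and rounding the abscissa *once*, at the final height. This rounding moves the point by at most $1/(2M)<\eta$.

We may assume that the route is simple. Each portal has at most one upward vertical link, so a maximal run of vertical links first ascends and then descends. If the run has weight $W'$, its ends are therefore within distance $\eta(W'+2)$. The number of runs exceeds the number of ordinary links by at most one, and each ordinary link carries two spare units. This proves (a).

(b) Choose a tile containing $c$, and a site $c'$ of this tile within $2\eta$ of $c$. The segment $[c,p]$ lies in $K$, so it meets only active tiles. It is carried by a half-circle of euclidean radius $D$, or by a vertical line, in which case we put $D=\infty$.

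The part of the segment above height $D/M$ has length at most $2\operatorname{arcosh}M$. The rest consists of at most two arcs, monotone in height. On each of them, call *steep* the subarc between its lowest and highest intersections with the lines $h=2^i$, if there are at least two. The remainder of such an arc has length $O(1)$.

Outside the steep arcs there thus remain at most three arcs, of total length $O(\ln M)$. A geodesic arc of unit length meets $O(1)$ tiles, each in $O(1)$ subarcs. So these arcs can be cut into $O(\ln M)$ pieces, each contained in one tile. Allowing pieces reduced to a point, we may assume that the first piece is in the tile of $c'$, that the last is in the tile of $p$, and that all cut points lie on sides.

Replace $c$ by $c'$, and each cut point by a nearest portal on its side. This portal belongs to every tile containing the cut point. Each piece then becomes an ordinary link, whose weight exceeds $1/\eta$ times the length of the piece by $O(1)$.

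Now consider a steep arc from $z$ at height $2^i$ to $z'$ at height $2^j$, with $i<j$. The abscissae of $z$ and $z'$ are equal if $D=\infty$, and otherwise differ by at most

$$D-\sqrt{D^2-4^j}\le4^j/D\le2^j/M.$$

Starting from the portal of $z$, follow vertical links up to height $2^j$. They exist by Lemma 2, and their total weight is $(j-i)M\le\rho(z,z')/\eta$. The abscissa reached differs from that of the portal of $z'$ by at most $4\cdot2^{j-1}/M<2^{j-1}$. These two portals therefore lie on the top sides of equal or adjacent active tiles of level $j-1$. At most two ordinary links, of total weight $O(1)$, join them. Summing over the pieces and the steep arcs proves (b). ∎

**Lemma 4.** *Given an integer $W\geq1$, a smallest set $S$ of sites such that each $p\in P$ is joined to $S$ by a route of weight at most $W$ can be computed, if it exists, in time $2^{O(M^2)}n^{O(M)}(W+\Delta)^{O(1)}$.*

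*Proof.* We first make the problem local. A *labeling* gives each portal $u$ a value $\varphi(u)\in\{1,\dots,W+1\}$ and a pointer to one of the at most four active tiles containing it. It is *admissible* if the values of consecutive portals differ by at most $4$. Set $\varphi=0$ on sites and $\varphi=W$ on $P$.

The *clients* of a tile $T$ are its points of $P$ and the portals of value at most $W$ that point to $T$. A set $S_T$ of sites of $T$ *serves* $T$ if every client $u$ has a link of $T$, of some weight $w$, to a portal or a member $v$ of $S_T$ with

$$\varphi(v)+w\le\varphi(u).$$

Let $f_T$ be the least size of a serving set, or $\infty$ if there is none. It depends only on the labels of the portals of $T$, and can be evaluated in time $2^{O(M^2)}n$.

We claim that the minimum of $\sum_Tf_T$ over admissible labelings is the least size of $S$. Given serving sets, start from $p\in P$ and follow the links they provide. The value decreases by at least the weight of each link, so we reach a chosen site with total weight at most $W$. Conversely, given $S$, let $\varphi(u)$ be the least weight of a route from $S$ to $u$, truncated at $W+1$. When $\varphi(u)\le W$, let $u$ point to the tile of the last link of such a route. This labeling is admissible, since consecutive portals have a link of weight at most $4$, and $S\cap T$ serves $T$. The claim follows.

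We next construct a tree decomposition. The graph of all tiles, two being adjacent when they share a side, is planar. The inactive tiles induce a connected subgraph. Indeed, by Lemma 2 those of level at most $I$ are connected to the inactive rows below level $-I$, and the rows above level $I$ are connected to them far from $P$. Contract the inactive tiles to a root.

A tile has $2^j$ descendants $j$ levels below it, and one of them is inactive as soon as $2^j>6n$. A breadth-first spanning tree therefore has depth $O(\log n)$. For any planar graph with a rooted spanning tree, one can compute in polynomial time a tree decomposition in which each bag is a union of at most three paths to the root [8]. In this decomposition, delete the root and replace each tile by its portals.

The active tiles containing a given portal induce a connected subgraph. This is clear when two or three tiles meet there. When four meet, they are two adjacent tiles and their parents, and Lemma 2 applies. We thus obtain a tree decomposition of the set of portals in which the portals of each tile lie in a common bag.

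A bag has $O(M\log n)$ portals, and they form at most three components for the relation of being consecutive. Once one value is fixed in each component, each further portal has at most $9$ possible values. Counting pointers, a bag has at most

$$(W+1)^3\,36^{O(M\log n)}=(W+1)^3n^{O(M)}$$

admissible labelings. Each admissibility constraint and each term $f_T$ is contained in a bag, and there are $O(n(\Delta+1))$ active tiles. Dynamic programming over the admissible labelings of the bags therefore minimizes $\sum_Tf_T$ in the stated time. ∎

**Algorithm 2** Additive $\epsilon$-approximation in the plane

```
1: M := least integer ≥ 5 with (C ln M + 2)(ln 2)/M ≤ ε
2: build the active tiles and their links
3: for W := 1, 2, ... do
4:     compute the set S of Lemma 4
5:     if S exists and |S| ≤ k then return S
6: end for
```

**Proposition 2.** *For $0<\epsilon\le1/2$, Algorithm 2 returns an additive $\epsilon$-approximation in time $2^{O(M^2)}n^{O(M)}(1+\Delta)^{O(1)}$, where $M=O(\frac1\epsilon\log\frac1\epsilon)$. For fixed $\epsilon$, this is polynomial in the bit length of the input.*

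*Proof.* By Lemma 3(b) applied to optimal centers in $K$, the loop stops with $W\le R^*/\eta+C\ln M$, which is $O(M(1+\Delta))$. By Lemma 3(a), the returned sites cover $P$ with radius $\eta(W+2)\le R^*+\epsilon$. Lemma 4 gives the running time. The weights can be computed exactly, since this only requires comparing the quadratic numbers $e^{M\rho(u,v)}$ with powers of $2$. ∎

## 4 Lower bounds

Let $\tau(G)$ be the vertex cover number of a graph $G$. An *even subdivision* $H$ of $G$ replaces each edge by a path with an odd number, at least three, of edges. It is triangle-free. Inserting two vertices in an edge raises $\tau$ by one, so $\tau(H)=\tau(G)+\frac12(|E(H)|-|E(G)|)$. Both reductions use the following observation, which underlies [9].

**Lemma 5.** *Let $H$ be triangle-free and $P=\{p_e:e\in E(H)\}$. Assume that the points of the edges at each vertex lie in a ball of radius $r$, and that $\rho(p_e,p_f)>2R$ for disjoint edges $e,f$. Then $\tau(H)\le k$ implies $R^*\le r$, and $\tau(H)>k$ implies $R^*>R$.*

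*Proof.* The first implication is clear. A ball of radius $R$ contains only points of pairwise adjacent edges. In a triangle-free graph such edges have a common vertex, so a cover by $k$ such balls gives a vertex cover of size at most $k$. ∎

### 4.1 Optimality of ln 2 in dimension at least three

By (1), $s$ is additive along horocycles. We use this to build a junction of three chains in the half-space $\mathbb R^2\times(0,\infty)$.

**Definition 3.** *Let $a=\operatorname{sh}r$, $b=2a$ and $m\ge3$. For $1\le j\le m$, put*

$$t_j=\frac1a+(j-1)b,\qquad h_j=\frac{1+t_m^2}{1+t_j^2},\qquad z_j=a(1+t_j^2)-t_j,\qquad x_j=h_jz_j.$$

*Let $U$ be a set of three unit vectors of $\mathbb R^2$ at mutual angles $2\pi/3$. The* junction *consists of the points $p_j^u=(x_ju,h_j)$, $u\in U$.*

The three arms end on the horosphere $h=1$, where $s$ is the euclidean distance.

**Lemma 6.** *Let $a\ge1/2$ and $0<\delta<1/2$. For all large enough $m$, we have $0<x_j\le x_m$ for all $j$, $x_m\ge2b$, and:*

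1. *$s(p_i^u,p_j^u)=|i-j|\,b$;*
2. *the three points $p_1^u$ lie in a ball of radius $r$;*
3. *$s(p_i^u,p_j^v)\ge2b$ if $u\ne v$ and $(i,j)\ne(1,1)$;*
4. *$s(p_j^u,q)\ge(2-2\delta)b$ if $j<m$ and $q=(y,1)$ with $\|y\|\ge x_m+(1-\delta)b$.*

*Proof.* We compute $z_1=a$ and $z_2=3a+4a^3$. Since $z_j$ is convex in $j$, it increases to infinity. This gives $x_j>0$, and $x_m=z_m\ge2b$ for large $m$. Moreover,

$$(x_j,h_j)=(1+t_m^2)\left(a-\frac{t_j}{1+t_j^2},\ \frac1{1+t_j^2}\right).\tag{3}$$

As $t_j\le t_m$ and $t_jt_m\ge t_1t_2>1$, we have $t_j/(1+t_j^2)\ge t_m/(1+t_m^2)$. Hence $x_j\le x_m$.

(1) By (3), the point $(x_j,h_j)$ is the image of $(t_j,1)$ under an inversion, a reflection in a vertical line and a dilation. These are isometries of the half-plane, so $s(p_i^u,p_j^u)=|t_i-t_j|$.

(2) For $c=(0,\sqrt{x_1^2+h_1^2})$, formula (1) gives $\operatorname{ch}\rho(c,p_1^u)=\sqrt{1+z_1^2}=\operatorname{ch}r$.

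(3) Using $\langle u,v\rangle=-1/2$ and the inequality of arithmetic and geometric means,

$$\operatorname{ch}\rho(p_i^u,p_j^v)=\frac{(x_i^2+h_i^2)+(x_j^2+h_j^2)+x_ix_j}{2h_ih_j}\ge\sqrt{(1+z_i^2)(1+z_j^2)}+\frac{z_iz_j}2 .$$

The right side is smallest for $\{i,j\}=\{1,2\}$. Since $1+z_2^2=(1+a^2)(1+4a^2)^2$, it is then $1+\frac{13}2a^2+6a^4$. Therefore

$$s^2=2(\operatorname{ch}\rho-1)\ge13a^2+12a^4\ge16a^2=(2b)^2,$$

where the last inequality is the hypothesis $a\ge1/2$.

(4) The horizontal distance from $p_j^u$ to $q$ is at least $x_m-x_j+(1-\delta)b$, and $q$ has the same height as $p_m^u$. For $j\le m-2$, this gives $s(p_j^u,q)\ge s(p_j^u,p_m^u)\ge2b$. For $j=m-1$, let $m\to\infty$. Then $h_{m-1}\to1$, so $x_m-x_{m-1}\to b$ by item 1. The lower bound $(x_m-x_{m-1}+(1-\delta)b)/\sqrt{h_{m-1}}$ on $s(p_{m-1}^u,q)$ thus tends to $(2-\delta)b$. ∎

**Proposition 3.** *Fix $d\ge3$, $r\ge1/2$ and $1<\lambda<2$. It is NP-hard to distinguish $R^*\le r$ from $\operatorname{sh}R^*>\lambda\operatorname{sh}r$. Consequently, computing an additive $\epsilon$-approximation is NP-hard for every $\epsilon<\ln2$.*

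*Proof.* We construct points in dimension three satisfying the hypotheses of Lemma 5, which then also hold in higher dimensions. Since $\operatorname{sh}\frac12>\frac12$, we can choose $r'<r$ and $\delta>0$ with

$$\operatorname{sh}r'\ge\tfrac12,\qquad(2-3\delta)\operatorname{sh}r'>\lambda\operatorname{sh}r.\tag{4}$$

We use the junction of radius $r'$, so $b=2\operatorname{sh}r'$, with $m$ fixed by Lemma 6.

Vertex cover is NP-hard for planar graphs $G$ of maximum degree three [10], and such graphs have orthogonal grid drawings computable in polynomial time [21]. We modify the drawing inside the unit squares centered at the grid points. A bend is replaced by a quarter circle. Around a vertex, the incident half-edges are replaced by simple smooth curves that meet only at the vertex. These start as straight rays in distinct directions of $U$, and are unchanged near the boundary of the square. Finitely many patterns suffice.

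Scale the drawing by a factor $L$, place it on the horosphere $h=1$, and erase the open disk of radius $x_m$ around each vertex. Each edge of $G$ leaves one curve. For a large enough constant $L$, independent of $G$, the following hold in the euclidean metric:

- (i) within distance $x_m+b$ of a vertex, the drawing consists only of the rays of this vertex;
- (ii) distinct curves are at distance at least $2b$;
- (iii) points of one curve at arc distance at least $(2-2\delta)b$ are at distance at least $(2-3\delta)b$;
- (iv) each curve can be divided into an even number of equal arcs of length in $[(1-\delta)b,b]$.

For two rays of the same vertex, (ii) follows from $x_m\ge2b$. Everything else holds because there are finitely many patterns: lengths and clearances grow linearly with $L$, while curvatures tend to zero.

Translate a junction to each vertex. The two ends of each curve are then the last points of two arms. For each edge of $G$, form the chain consisting of the division points of its curve, which we call *ground points*, extended at both ends by the *raised points* $p_{m-1}^u,\dots,p_1^u$ of these arms. Each chain has an odd number of points. The points of all chains thus correspond to the edges of an even subdivision $H$ of $G$.

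Consecutive points of a chain satisfy $s\le b$, so they lie in a ball of radius $r'$. By Lemma 6(2), so do the first points of the chains at a vertex of $G$. We now check that $s\ge(2-3\delta)b$ for points of disjoint edges of $H$.

- For two ground points, use (ii) and (iii).
- For a raised point and a point of the same junction, use Lemma 6(1) and 6(3).
- For a raised point and a ground point outside its junction, use (i), (iv) and Lemma 6(4).
- For raised points of different junctions, $s\ge(L-2x_m)/h_1\ge2b$ when $L$ is large.

By (4) and $r'<r$, Lemma 5 applies with radii $r$ and $R=\operatorname{arsinh}(\lambda\operatorname{sh}r)$, and both hypotheses hold with a constant margin. There are polynomially many points, all of height in $[1,h_1]$, so the coordinates can be rounded to rationals at constant precision. This proves the first claim.

Finally, $\operatorname{arsinh}(\lambda\operatorname{sh}r)-r\to\ln\lambda$ as $r\to\infty$. For $\epsilon<\ln2$ we can therefore fix $\lambda$ and $r$ with $R>r+\epsilon$, and an additive $\epsilon$-approximation distinguishes the two cases. ∎

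We do not determine the best factor for small fixed radii, where the geometry approaches the euclidean one.

### 4.2 Near-optimality of the exponent in the plane

Under the Exponential Time Hypothesis (ETH), there is $\beta>0$ such that vertex cover on graphs with $\nu$ vertices and maximum degree three cannot be solved in time $O(2^{\beta\nu})$ [14, 15]. As in [16], we draw a grid in the hyperbolic plane at an exponential cost in length.

**Proposition 4.** *Under ETH there is $\gamma>0$ such that, for every small enough fixed $\epsilon$, no algorithm computes additive $\epsilon$-approximations in the plane in time $O(N^{\gamma/\epsilon})$, where $N$ is the bit length of the input.*

*Proof.* Draw such a graph orthogonally, with crossings, on an $O(\nu)\times O(\nu)$ grid. Replace each crossing by the planar gadget of [11], which raises $\tau$ by a fixed constant. Reduce the degrees in the gadget to three by repeatedly replacing a vertex by a path $v_1wv_2$ and dividing its edges between $v_1$ and $v_2$ in cyclic order. Each such step raises $\tau$ by one. After refining the grid by a constant factor, we have an equivalent instance $G$ with a planar orthogonal drawing in $[0,A\nu]^2$, where $A$ is an absolute constant.

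Put $r=4\epsilon$ and $\kappa=100r$. Map the drawing to the half-plane by $(X,Y)\mapsto(\kappa X,e^{-\kappa Y})$. The hyperbolic metric pulls back to

$$\kappa^2\left(e^{2\kappa Y}dX^2+dY^2\right).$$

Unit grid segments thus have length between $\kappa$ and $\kappa e^{\kappa A\nu}$. For small $\epsilon$, disjoint unit segments are at distance at least $\kappa/2$.

On each edge of $G$, place an odd number of points: the extreme ones at arc length $r$ from the ends, and the others evenly between them, with spacing in $[1.9r,2r]$. These points represent the edges of an even subdivision $H$, and the first hypothesis of Lemma 5 holds.

Points of disjoint edges of $H$ are at least $3.8r$ apart along the drawing. If their distance $\rho$ is at most $4r$, they lie on equal or incident unit segments. The drawing then joins them by a path with at most one right angle, of length at most $(\sqrt2+O(\epsilon))\rho$. Hence $\rho>2.6r$ for small $\epsilon$.

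By Lemma 5, either $R^*\le4\epsilon$ or $R^*>5.2\epsilon$, according to whether $\tau(H)\le k$. An additive $\epsilon$-approximation decides which, even after each point is moved by at most $\epsilon/20$ to make it rational. For fixed $\epsilon$ we have $N\le\nu^{O(1)}e^{400A\epsilon\nu}$. Time $O(N^{\gamma/\epsilon})$ is therefore at most $\nu^{O(1/\epsilon)}e^{400A\gamma\nu}$, which contradicts ETH if $400A\gamma<\beta\ln2$. ∎

A factor $\log(1/\epsilon)$ remains between the exponents of Propositions 2 and 4.

## 5 Clustering spherical normal distributions

Consider the family $\mathcal N(\mu,\sigma^2\mathrm I_m)$ of $m$-variate spherical normal distributions, with centers chosen in the same family, as in [18]. Its Fisher metric is $(\|d\mu\|^2+2m\,d\sigma^2)/\sigma^2$, see [5]. In the coordinates $(\mu/\sqrt{2m},\sigma)$, the Fisher–Rao distance is therefore $\sqrt{2m}\,\rho$ on the half-space of dimension $m+1$.

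By Proposition 2, univariate normal distributions can be clustered in polynomial time with any prescribed additive error on the Fisher–Rao radius, for any number of clusters. For $m\ge2$, Propositions 1 and 3 show that the smallest error achievable in polynomial time is exactly $\sqrt{2m}\,\ln2$, unless P = NP.
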